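\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\polylog}{\operatorname{polylog}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{The price of balance: How closely private forests\\ can match nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private tree needs leaves that hold many records, and an accurate tree needs leaves that hold similar records. We study how far these demands can be reconciled when there are many attributes. Suppose that the regression function is bounded and $1$-Lipschitz, and that the covariates lie in $m$ balls of radius $r$. The metric may be any absolute norm, applied after a monotone rescaling of each attribute. For small $r$ and noiseless responses, the nearest neighbor rule reaches constant accuracy from $O(m)$ records. We show that under pure $\epsilon$-differential privacy the worst-case requirement is $m^{1+\Theta(r)}/\epsilon$ up to logarithmic factors, for every small constant $r$ and every sufficiently fine grid with at least $m$ attributes. The upper bound uses an inefficient learner that need not know the metric. The lower bound holds for every private learner that releases a predictor, even with a known $\ell_\infty$ metric. When $r$ and a metric of $\ell_\infty$ type are known, we give a polynomial-time private forest of axis-aligned trees with a trade-off of the same form, at the cost of a $\log\log n$ factor in the bias. In contrast, averaging trees with data-independent partitions can require a sample exponential in the number of attributes, even when $m=2$.
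\end{abstract}

\section{Introduction}

Sensitive data often come as tables with many columns, and tree ensembles are the usual tool for learning from such tables. A fitted ensemble can reveal a good deal about its training records. Differential privacy \citep[DP,][]{dwork2006} prevents this by adding noise, and the noise does most harm in leaves that contain few records.

\citet{consul2020} turned this observation into a design principle. Their DiPriMe forests spend part of the privacy budget on splits near the median, so that leaves stay populated. They show that a private median split is more balanced than a random one, and they bound the damage that noise does after one split. Occupancy, however, is only half of what a leaf needs. Its records must also resemble one another, as the nearest neighbors of a point do. With hundreds of attributes, a path from root to leaf inspects very few of them, and we cannot afford to publish even one statistic per attribute at each node. Can a private algorithm still find leaves that are both populated and local? If it can, must its splits depend on the data?

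We answer both questions for Lipschitz regression. Suppose that the covariates lie in $m$ balls of radius $r$, so that a nearest neighbor in the same ball has bias at most $2r$. We make no assumption on densities, independence or doubling dimension. We show that a private learner can achieve bias $O(tr)$ from about $m^{1+1/t}/\epsilon$ records, for any integer $1\le t\le\log_2 m$. The number of attributes enters only logarithmically. One computationally inefficient learner does this for all absolute norms and all monotone rescalings of the attributes at once.

We then show that this trade-off is optimal under pure DP, up to a constant factor in $t$ and logarithmic factors in the sample size. The hard instances use the $\ell_\infty$ metric on $m$ attributes. So the leaf noise alone, which would suggest about $1/\epsilon$ records per ball, does not account for the cost of privacy. Staying within a constant factor of the nearest neighbor bias can take \emph{polynomially} many records per ball, while a logarithmic loss in the bias brings this down to polylogarithmically many.

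For known metrics of $\ell_\infty$ type and known $r$, we give a polynomial-time algorithm, the \emph{deferring median forest}. It achieves bias $O(tr\log\log n)$ once $n$ exceeds roughly $mn^{2/t}/\epsilon$. Its trees use axis-aligned splits, and they pass points that are too close to a split on to the next tree. Finally, we show that averaging data-independent partitions, of any shape, can need exponentially many records where our learners need polylogarithmically many. This is a strong form of the thesis of \citet{consul2020} that splits deserve a share of the privacy budget.

Sec.~\ref{sec:dp} recalls the privacy tools we use. Sec.~\ref{sec:model} presents the forest, states our guarantees and compares them with earlier work. All proofs are in the appendix.

\section{Differential Privacy}\label{sec:dp}

A randomized algorithm $\mathcal M$ on datasets of public size $n$ is $\epsilon$-DP if
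\[
\Pr[\mathcal M(D)\in \mathcal S]\le e^\epsilon\Pr[\mathcal M(D')\in \mathcal S]
\]
for all events $\mathcal S$ and all $D,D'$ that differ in one record. We only consider this pure form of DP, with $0<\epsilon\le1$.

\paragraph{Laplace mechanism \citep{dwork2006}} If a vector changes by at most $\Delta$ in $\ell_1$ between two datasets, then adding independent Laplace noise of scale $\Delta/\epsilon$ to its entries makes the two output densities agree within a factor $e^{\epsilon}$.

\paragraph{Exponential mechanism \citep{mcsherry2007}} Let $\pi$ be a fixed prior on a finite set, and let $\Lambda$ be a loss that changes by at most $\Delta$ when one record is replaced. Drawing $F$ with probability proportional to $\pi(F)\exp(-\epsilon\Lambda(F)/2\Delta)$ is $\epsilon$-DP. By the Gibbs variational principle, for every $F^*$,
\begin{equation}\label{eq:gibbs}
\E\,\Lambda(F)\le\Lambda(F^*)+\frac{2\Delta}{\epsilon}\ln\frac1{\pi(F^*)}.
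\end{equation}

\paragraph{Information \citep{mcgregor2010}} The output law on any dataset has density at most $e^{\epsilon n}$ with respect to the output law on a fixed dataset. Hence, for every random dataset $D$,
\begin{equation}\label{eq:info}
I(D;\mathcal M(D))\le\epsilon n .
\end{equation}

\section{Differentially private tree-based ensembles}\label{sec:model}

There are $d$ ordered attributes with $M\ge2$ values each, so the covariates lie in $\X=\{0,\dots,M-1\}^d$. Categorical attributes can be one-hot encoded. We observe $n$ independent copies of $(X,Y)\sim P$, with $Y\in[0,1]$, and write $f(x)=\E[Y\mid X=x]$. A learner releases a predictor $\hat f:\X\to[0,1]$. Its \emph{risk} is $\E|\hat f(X)-f(X)|$, where the expectation covers the sample, the learner's randomness and a fresh $X$. For binary $Y$, thresholding $\hat f$ at $1/2$ gives an excess classification error of at most twice the risk.

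\paragraph{Measuring similarity} A norm on $\R^d$ is \emph{absolute} if it depends only on the absolute values of the coordinates. A \emph{tabular metric} is a pseudometric
\[
\rho(x,x')=\big\|\big(\phi_a(x_a)-\phi_a(x'_a)\big)_{a\le d}\big\|,
\]
where the norm is absolute and each $\phi_a$ is nondecreasing. This covers weighted $\ell_p$ distances, mixed norms over groups of attributes, distances between ranks, and distances that ignore some attributes. We say that $\rho$ is of \emph{$\ell_\infty$ type} if the norm is $\ell_\infty$.

We call $P$ an \emph{$(m,r)$-problem} for $\rho$ if $f$ is $1$-Lipschitz on the support of $X$, and this support is covered by $m$ balls of radius $r$ with centers in $\X$. Other Lipschitz constants can be absorbed into the $\phi_a$.

\paragraph{The non-private benchmark} Consider an $(m,r)$-problem with $Y=f(X)$. Divide the support into $m$ \emph{clusters}, each contained in one ball, with masses $p_i$. The nearest neighbor rule errs by at most $2r$ unless the cluster of the test point contains no record. That happens with probability $\sum_ip_i(1-p_i)^n\le m/n$. The risk is therefore at most $2r+m/n$, whatever the value of $d$.

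\subsection{Deferring median forests}\label{sec:forest}

Splitting exactly at a median has two drawbacks in this setting. The split may cut through clusters, and repeated cuts break them into pieces too small to use. Also, choosing a good attribute seems to require the medians of all $d$ attributes. We address the first problem by removing a narrow band around each split and deferring its points to the next tree. We address the second by never releasing a median. We only test whether a populated tail lies far from the bulk of the node, and we split when it does. Once no such tail remains, every populated cluster in the node is close to the node's median in all attributes.

The algorithm is given a metric $\rho$ of $\ell_\infty$ type, a radius $r\ge1/n$, and an integer $1\le t\le\log_2n$, where $n\ge16$. It is not given $m$.

\paragraph{Bins} Set $\phi_a(0)=0$ and cap every increment of $\phi_a$ at $1$. The new metric lies between $\min\{\rho,1\}$ and $\rho$, so an $(m,r)$-problem remains one. Let $B=nM$ and
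\[
z_a(x)=\lfloor\phi_a(x_a)/2r\rfloor\in\{0,\dots,B-1\},\qquad z_{d+a}=B-1-z_a\qquad(a\le d).
\]
The values of any $z_a$ on one ball differ by at most $1$.

\paragraph{Parameters} Let $H=\lceil\log_{4/3}n\rceil+1$, and let $J$ be the least integer with $(1+\frac1{2t})^J\ge H$. Then $4t\le J=O(t\log\log n)$. Put
\[
N_T=\lceil n^{1/t}\ln n\rceil+1,\quad \gamma=\frac1{4J},\quad Z=3N_THndBJ,\quad \lambda=\frac{\ln(nZ)}\gamma,\quad k=16\lambda HN_T .
\]
A node with size bound $N$ uses, for $0\le j\le J$, the thresholds
\[
u_j=\max\big\{k,\;N(3/4)^{(1+1/(2t))^j}\big\},\qquad v_j=\tfrac N4(1-\gamma)^{-j}\in\big[\tfrac N4,\tfrac N3\big].
\]
When $4k\le N\le n$, we have $u_0=3N/4$ and $u_J=k$.

\paragraph{Obtaining the splits} Each record joins the \emph{structure set} independently with probability $\epsilon/8$. For a region $A\subseteq\X$, let $|A|$ be the number of structure points in $A$. The procedure \textsc{Test} takes one or two pairs $(A_i,u^{(i)})$, and answers yes with probability
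\[
\prod_i\min\big\{1,\exp\big(\lambda(|A_i|/u^{(i)}-1)\big)\big\}.
\]
We build $N_T$ trees in turn. Each is the result of \textsc{Grow}$(A,n)$ in Algorithm~\ref{alg}, where $A$ consists of the locations that lie in no leaf of an earlier tree. If more than $Z$ tests are requested in total, we stop and use a forest with no leaves.

\begin{algorithm}[t]
\caption{\textsc{Grow}$(A,N)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{if} $N<4k$ \textbf{then} make $A$ a leaf and return
\FOR{$j=1,\dots,J$}
\FORALL{$1\le a\le 2d$ and $0\le\theta<B$, while this call has made fewer than $2N/k$ splits}
\STATE $\text{tail}\leftarrow A\cap\{z_a>\theta\}$, \quad $\text{bulk}\leftarrow A\cap\{z_a<\theta-j\}$
\IF{\textsc{Test}$\big((\text{tail},u_j),(\text{bulk},v_j)\big)$}
\STATE \textsc{Grow}$(\text{tail},u_{j-1})$
\STATE $A\leftarrow A\cap\{z_a<\theta\}$ \qquad (a split: the band $z_a=\theta$ is deferred)
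\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{if} \textsc{Test}$\big((A,3N/4)\big)$ \textbf{then} make $A$ a leaf \textbf{else} \textsc{Grow}$(A,3N/4)$
\end{algorithmic}
\end{algorithm}

\paragraph{Estimating the leaf values} The leaves of all the trees, together with the leftover region, partition $\X$ into \emph{cells}. A point is thus handled by the first tree that does not defer it. In each cell we compute the sum of the responses and the number of records, using only records outside the structure set. We add Laplace noise of scale $8/\epsilon$ to both, obtaining $\hat S$ and $\hat N$. The prediction is a value $y\in[0,1]$ that minimizes $|\hat S-y\hat N|$.

\paragraph{Privacy analysis} The trees can be very deep, and a record takes part in many tests, so sequential composition is too costly. Instead, we use the fact that adding a structure point never makes a negative answer more likely. A point pays only for positive answers. In each call it lies in at most one accepted tail, and the cost of an accepted bulk is shared among $\Omega(N)$ points.

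\begin{theorem}[Privacy]\label{thm:privacy}
The deferring median forest is $\epsilon$-DP, with no assumption on the data. It uses $\operatorname{poly}(n,d,M)$ arithmetic operations and random draws.
\end{theorem}

\subsection{Utility analysis}\label{sec:utility}

Below, $C$ denotes an absolute constant. We begin with the risk of the whole forest.

\begin{theorem}[Efficient forests]\label{thm:forest}
Let $\rho$ be a known metric of $\ell_\infty$ type, and run the deferring median forest with $n\ge16$, $r\ge1/n$ and $1\le t\le\log_2n$. On every $(m,r)$-problem for $\rho$, its risk is at most
\[
C\Big(t\,r\log\log n+\sqrt{\frac Wn}+\frac W{\epsilon n}\Big),\qquad W=m\,n^{2/t}\log^6(ndM).
\]
With probability at least $1-1/n$, every split leaves at least $k/2$ structure points on each side, and every tree has at most $m$ leaves.
\end{theorem}

If we give up efficiency, we can remove the $\log\log n$ factor and treat all tabular metrics at once. We can also replace the covering radius by the average radius
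\[
Q_m(\rho)=\min_{c_1,\dots,c_m\in\X}\E\min_i\rho(X,c_i),
\]
which is at most $r$ on an $(m,r)$-problem. The predictor is now an ensemble of rule lists, in which each condition is a vote among a few axis-aligned splits.

\begin{theorem}[All tabular metrics]\label{thm:all}
There is an $\epsilon$-DP learner, depending only on $n,\epsilon,d,M$, with the following guarantee. For every $P$, every tabular metric $\rho$ for which $f$ is $1$-Lipschitz on the support, and all integers $2\le m\le n$ and $1\le t\le\log_2m$, its risk is at most
\[
C\Big(t\,Q_m(\rho)+\sqrt{\frac Wn}+\frac W{\epsilon n}\Big),\qquad W=t^2m^{1+1/t}\log^3(n)\log(dM).
\]
\end{theorem}

For example, suppose that $Q_m(\rho)=O(m^{-1/d_0})$, as for data of intrinsic dimension $d_0$. Taking $t=\lfloor\log_2m\rfloor$ and optimizing over $m$ gives risk $\big(n^{-1/(d_0+2)}+(\epsilon n)^{-1/(d_0+1)}\big)\polylog(ndM)$.

For constant $t$, both theorems pay a polynomial overhead that the nearest neighbor rule does not. Such an overhead is unavoidable.

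\begin{theorem}[Lower bound]\label{thm:lower}
Let $T>16$ and $m\ge2$ be integers, let $d\ge m$ and $M>T^2$, and let $\rho(x,x')=4\|x-x'\|_\infty/T^2$. If
\[
n\le\frac{m^{1+1/T}}{1152\,T^4\epsilon},
\]
then every $\epsilon$-DP learner has risk at least $1/6$ on some $(m,8/T)$-problem for $\rho$ with $Y=f(X)\in\{0,1\}$. On every such problem, the nearest neighbor rule has risk at most $m/n$.
\end{theorem}

\begin{corollary}[The price of privacy]\label{cor:price}
There are absolute constants $C,r_0>0$ with the following property. Fix $0<r\le r_0$, let $m$ be sufficiently large in terms of $r$, and let $d\ge m$ and $M\ge100/r^2$. Let $n^*$ be the least sample size at which some $\epsilon$-DP learner has risk at most $1/10$ on all $(m,r)$-problems for all tabular metrics. Then
\[
\frac{m^{1+r/10}}\epsilon\le n^*\le\frac{m^{1+Cr}}\epsilon\,\polylog(dM/\epsilon).
\]
\end{corollary}

Finally, we compare with random splits. An \emph{oblivious tree} is a random partition of $\X$, of any shape, drawn independently of the data. It predicts one value in $[0,1]$ on each cell. Cells that contain no record receive default values, which may be random but are independent of the data. The other values may depend on the data in any way. An \emph{oblivious forest} is an average of any fixed number of oblivious trees.

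\begin{theorem}[Data-independent splits]\label{thm:oblivious}
For every integer $G\ge2$ and every oblivious forest, private or not, there is a $(2,1/(G-1))$-problem for $\rho(x,x')=\|x-x'\|_\infty/(G-1)$ on which the risk is at least
\[
\frac12-G\sqrt{\frac{2\ln(2n)}d}-\frac{d+G}M .
\]
\end{theorem}

Take $G$ to be a large constant and $M=d^2$. To reach risk $1/10$, an oblivious forest then needs $e^{\Omega(d)}$ records. For constant $\epsilon$, the learner of Thm~\ref{thm:all} needs $\polylog(d)$. The efficient forest needs $\polylog(d)$ records when $G=\lceil\log d\rceil$, where oblivious forests still need $e^{\Omega(d/\log^2d)}$.

\subsection{Related work}\label{sec:related}

Private trees have been built from greedy splits \citep{friedman2010}, random splits \citep{bojarski2014} and private medians \citep{cormode2012,consul2020}. \citet{lebeda2026} privately prune deep random trees; Thm~\ref{thm:oblivious} does not cover such pruning. They also report problems in many privacy analyses of data-dependent splits, including that of DiPriMe. We do not rely on those analyses. \citet{bousquet2022} prove private universal consistency, including in bounded doubling spaces. In Euclidean space, random projections reduce the dependence on the ambient dimension, both for tree regression \citep{kpotufe2009} and for private clustering \citep{ghazi2020}. \citet{andoni2023} study the different task of privately counting near neighbors. We are not aware of an earlier characterization of the trade-off in Corollary~\ref{cor:price}, or of a private forest with the guarantee of Thm~\ref{thm:forest}.

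Our geometric tools come from nearest neighbor search. The dichotomy behind Algorithm~\ref{alg} is due to \citet{indyk2001}: a set in $\ell_\infty$ either has a cheap axis-aligned cut or is concentrated around its median. Our doubly exponential thresholds, and the resulting $\log\log$ factor, follow his analysis. Discarding a boundary and starting again on the discarded points is the method of metric Ramsey theory \citep{bartal2005,mendel2007}. Sampling coordinates to compare two centers appears in \citet{herold2025}.

The closest geometric work is that of \citet{white2026}, who study non-private $\ell_\infty$ search that reads few coordinates. They obtain the exponent $1+\Theta(1/t)$ for the number of coordinates needed to preserve the distances among $m$ points within a factor $t$. Our Lemma~\ref{lem:isolate} is a form of the same phenomenon, with an ordering suited to rule lists. Trade-offs of this shape, with lower bounds from graphs of high girth, are also familiar from distance oracles \citep{thorup2005}. A lower bound on coordinates would not give Thm~\ref{thm:lower}, since a private learner may encode its predictor in any way. We bound information instead, using the direct sum method of \citet{baryossef2004}.

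Our privacy analysis charges records only for positive answers, in the spirit of \citet{gupta2010} and \citet{kaplan2021}. It converts a one-sided guarantee into pure DP by subsampling, as in \citet{ghazi2024}. Lemma~\ref{lem:select} adapts private hypothesis selection \citep{bun2019} to regression.

\section{Discussion}

Privately chosen splits can produce leaves that are both populated and local, at a cost that is polylogarithmic in the number of attributes. Under pure DP, however, keeping the bias within a constant factor $t$ of the nearest neighbor bias costs a factor $m^{\Theta(1/t)}$ in the worst-case sample size, for any kind of learner. Our results are theoretical, and we have not optimized the logarithmic factors. We do not know the constant in the exponent, or whether the guarantee of Thm~\ref{thm:all} can be attained efficiently when the metric is known. The proof of Thm~\ref{thm:lower} uses \eqref{eq:info} and does not extend to $(\epsilon,\delta)$-DP, where the trade-off may be different.

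\appendix
\section*{Appendix}
Section~\ref{app:sens} contains the two privacy arguments. Section~\ref{app:proofs} proves the upper and lower bounds on utility.

\section{Sensitivity analysis}\label{app:sens}

\subsection{Theorem~\ref{thm:privacy}: Privacy of the forest}

\begin{proof}
Fix a transcript, meaning the sequence of answers to all tests. It determines every region and threshold used. Add a point $x$ to the structure set, keeping all parameters fixed. No negative answer becomes more likely. A positive answer becomes more likely by a factor of at most $\exp\big(\sum_i\lambda\mathbf 1[x\in A_i]/u^{(i)}\big)$. We call the exponent the \emph{charge} to $x$.

Consider the tests made directly by one call \textsc{Grow}$(A,N)$ with $N\ge4k$.
\begin{itemize}
\item The point $x$ lies in at most one accepted tail, since it then leaves $A$. This costs at most $\lambda/k$.
\item The call makes at most $2N/k+1\le9N/(4k)$ splits, and each accepted bulk costs at most $4\lambda/N$. Together they cost at most $9\lambda/k$.
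\item The final test costs at most $\lambda/k$.
\end{itemize}
Within one tree, the calls whose regions contain $x$ form a chain. The size bound shrinks by a factor of at least $4/3$ at each step of this chain, so the chain has at most $H$ calls. The total charge over the forest is at most $11\lambda HN_T/k=11/16<\ln2$. Adding a structure point therefore at most doubles the probability of any transcript.

Now add one record to a dataset of size $n-1$, and condition on how the other records are assigned. Let $p=\epsilon/8$. With probability $p$ the new record joins the structure set. The joint density of the transcript and the noisy statistics is then multiplied by a factor in $[0,2]$. Otherwise the law of the transcript is unchanged, and the statistics of one cell move by at most $2$ in $\ell_1$. The factor then lies in $[e^{-\epsilon/4},e^{\epsilon/4}]$. Overall, the factor lies in
\[
\big[(1-p)e^{-\epsilon/4},\;2p+(1-p)e^{\epsilon/4}\big]\subseteq\big[e^{-\epsilon/2},e^{\epsilon/2}\big].
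\]
Replacing a record is a removal followed by an addition, so the algorithm is $\epsilon$-DP. The running time follows from the limit of $Z$ tests.
\end{proof}

\subsection{Selecting a predictor}

For $F:\X\to[0,1]$, write $\err(F)=\E|F(X)-f(X)|$.

\begin{lemma}\label{lem:select}
Let $\pi$ be a positive prior on a finite class $\F$ of predictors. Put $\kappa(F)=\ln(1/\pi(F))$ and $b(F)=\sqrt{2(\kappa(F)+\ln n)/n}$. There is an $\epsilon$-DP learner whose risk, for every $P$ and every $F^*\in\F$, is at most
\[
6\err(F^*)+8b(F^*)+\frac{8\kappa(F^*)}{\epsilon n}+\frac1{n^2}.
\]
\end{lemma}

\begin{proof}
Define
\begin{align*}
\Psi(F,F')&=\frac1n\sum_{i=1}^n\operatorname{sign}\big(F(x_i)-F'(x_i)\big)\Big(\frac{F(x_i)+F'(x_i)}2-y_i\Big),\\
\Lambda(F)&=b(F)+\max_{F'\in\F}\big\{\Psi(F,F')-b(F')\big\}.
\end{align*}
The summands lie in $[-1,1]$, so $\Lambda$ has sensitivity $2/n$. We run the exponential mechanism with loss $\Lambda$ and prior $\pi$.

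The statistic $\Psi$ is antisymmetric, and
\[
\E\Psi(F,F')\ge\tfrac12\E|F(X)-F'(X)|-\err(F')\ge\tfrac12\err(F)-\tfrac32\err(F').
\]
By Hoeffding's inequality, $\Psi(F,F')$ falls more than $b(F)+b(F')$ below its mean with probability at most $\pi(F)\pi(F')/n^2$. With probability at least $1-n^{-2}$ this happens for no pair. In that case, for every $F$,
\[
\Lambda(F)\ge\tfrac12\err(F)-\tfrac32\err(F^*)-2b(F^*),\qquad \Lambda(F^*)\le\tfrac32\err(F^*)+2b(F^*).
\]
The first bound takes $F'=F^*$, and the second uses antisymmetry. Substituting both into \eqref{eq:gibbs} gives the result.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Theorem~\ref{thm:forest}: The leaves are populated and local}

\begin{proof}
A test always answers yes when all its counts meet their thresholds. Say that it \emph{errs} if it answers yes although some count is below $1-\gamma$ times its threshold. Each test errs with probability at most $e^{-\lambda\gamma}=1/(nZ)$. So with probability at least $1-1/n$ no test errs. Steps 1--4 concern such runs. We divide the support into $m$ fixed clusters, each contained in one ball.

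\paragraph{Step 1: The size of a split.} We show by induction that every call starts with $|A|\le N$, and that a split $(a,\theta)$ made at level $j$ satisfies
\begin{equation}\label{eq:split}
|A\cap\{z_a>\theta\}|\ge(1-\gamma)u_j,\qquad|A\cap\{z_a\ge\theta\}|\le u_{j-1}.
\end{equation}
The first inequality holds because the test did not err. For the same reason, the bulk has at least $(1-\gamma)v_j=v_{j-1}$ points. If $j=1$, the second inequality follows from $N-v_0=u_0$.

Let $j>1$. The bulk is nonempty, so $\theta\ge1$, and the candidate $(a,\theta-1)$ was tested at level $j-1$. Its bulk was defined by the same condition $z_a<\theta-j$, on a region containing the present $A$. That bulk therefore met its threshold $v_{j-1}$. The candidate was rejected, since otherwise the present tail would be empty. Hence its tail, defined by $z_a\ge\theta$, had fewer than $u_{j-1}$ points. This proves \eqref{eq:split}.

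It follows that the call on the tail has a valid size bound. So does the call on the last line, which is made only after a negative answer.

\paragraph{Step 2: Occupancy.} A split leaves at least $(1-\gamma)k>k/2$ points in its tail, and at least $N/4\ge k$ on its other side. Thus a call makes fewer than $2N/k$ splits, and all its candidates are tested. No cluster meets both sides of a split, because their $z_a$ values differ by at least $2$. So each cluster meets at most one leaf of each tree. Every leaf of a tree with a split contains a structure point, so each tree has at most $\min\{m,n\}$ leaves.

Every call has a leaf below it, and every leaf lies below at most $H$ calls. A tree therefore has at most $Hn$ calls, each of which makes at most $3dBJ$ tests directly. Hence the limit of $Z$ tests is not exceeded.

\paragraph{Step 3: Every structure point reaches a leaf.} We claim that a call \textsc{Grow}$(A,N)$ places at least a fraction $N^{-1/t}$ of its points in leaves. We use induction on the recursion.

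Consider a split at level $j$, and put $\omega=u_{j-1}/N\le3/4$. The definition of the thresholds gives $u_j/u_{j-1}\ge\omega^{1/(2t)}$. Also,
\[
1-\gamma\ge1-\frac1{8t}\ge(3/4)^{1/(2t)}\ge\omega^{1/(2t)}.
\]
The split removes the points with $z_a\ge\theta$ from $A$. By \eqref{eq:split} and the induction hypothesis, the fraction of them that reach leaves is at least
\[
u_{j-1}^{-1/t}\,\frac{(1-\gamma)u_j}{u_{j-1}}\ge u_{j-1}^{-1/t}\omega^{1/t}=N^{-1/t}.
\]
The points that remain after the loops either form a leaf or enter a call with a smaller size bound. This proves the claim.

After all the trees, at most $n(1-n^{-1/t})^{N_T}<1$ structure points are left over, so none are.

\paragraph{Step 4: Locality.} A \emph{piece} is a nonempty intersection of a cluster with a leaf. By Step 2 there are at most $mN_T$ pieces. Call a piece \emph{heavy} if it contains at least $4k$ structure points, and \emph{light} otherwise.

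A leaf $A$ with a heavy piece must have been made on the last line of Algorithm~\ref{alg}. Hence $|A|\ge(1-\gamma)3N/4\ge2N/3$. For $a\le d$, let $\mu_a$ be an integer median of $z_a$ over the structure points in $A$, and put $\theta=\mu_a+J+1$. We claim that fewer than $k$ of these points have $z_a>\theta$. This is clear if $\theta\ge B$. Otherwise $(a,\theta)$ was tested at level $J$, and its bulk had at least $|A|/2\ge v_J$ points. If the test was accepted, the tail was removed. If it was rejected, the tail had fewer than $u_J=k$ points.

Every heavy piece of $A$ therefore has a point with $z_a\le\mu_a+J+1$, and so lies in $\{z_a\le\mu_a+J+2\}$. The same argument for $z_{d+a}$ shows that it lies in $\{z_a\ge\mu_a-J-2\}$. Any two points in heavy pieces of the same leaf are thus within distance $2r(2J+5)$.

\paragraph{Step 5: Bias.} Condition on which records form the structure set, and let $n_1$ be their number. By Chebyshev's inequality, $\epsilon n/16\le n_1\le n/2$ except with probability $O(1/(\epsilon n))$. Assume that this holds.

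Let $U$ be the union of the light pieces and the leftover region. By Steps 3 and 4, $|U|\le4kmN_T$. The set $U$ is determined by $N_T$ binary trees with at most $m$ leaves each, the labels $(a,\theta)$ of their splits, and a set of (tree, cluster) pairs. It therefore belongs to a fixed family of at most $(CdB)^{mN_T}$ sets.

A fixed set of probability $p$ contains fewer than $n_1p/2$ structure points with probability at most $e^{-n_1p/8}$. Since $k\ge\ln(ndB)$, a union bound shows that, outside an event of probability $1/n$,
\[
\Pr[X\in U]=O\big(kmN_T/(\epsilon n)\big).
\]
Let $\bar f(x)$ be the mean of $f$ under $P$ on the cell of $x$. Let $X'$ be an independent draw from $P$ conditioned on the cell of $X$. Then $X'$ has the same law as $X$, and Step 4 gives
\[
\E|\bar f(X)-f(X)|\le\E|f(X')-f(X)|\le2r(2J+5)+2\Pr[X\in U].
\]

\paragraph{Step 6: Leaf values.} The other $n_2\ge n/2$ records are independent of the cells. Fix a cell of positive probability, with expected count $\nu$, mean $\bar f$ and prediction $\hat y$. Since $\hat y$ minimizes $|\hat S-y\hat N|$ over $[0,1]$,
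\[
\nu|\hat y-\bar f|\le|(\hat y-\bar f)\hat N|+|\hat N-\nu|\le2|\hat S-\bar f\hat N|+|\hat N-\nu|.
\]
Without the Laplace noise, both quantities inside the last two absolute values have mean zero and variance at most $\nu$. So the right side has expectation at most $3\sqrt\nu+40/\epsilon$. We sum over the at most $mN_T+1$ cells, divide by $n_2$, and apply Cauchy--Schwarz. Together with Step 5 and the failure probabilities, this bounds the risk by
\[
O\Big(Jr+\sqrt{\frac{mN_T}n}+\frac{kmN_T}{\epsilon n}\Big).
\]
Finally, $J=O(t\log\log n)$ and $kN_T=O(n^{2/t}\log^6(ndM))$.
\end{proof}

\subsection{Theorem~\ref{thm:all}: Short rule lists serve every tabular metric}

A \emph{split} is a function $\mathbf 1[x_a\ge\theta]$ with $1\le\theta<M$, or its complement. There are fewer than $2dM$ splits. The first lemma shows that averages of splits witness distances in every tabular metric.

\begin{lemma}\label{lem:score}
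Let $\rho$ be tabular and let $\rho(c,c')\ge R>0$. There is a distribution $\mu$ on splits such that the \emph{score} $g(x)=R\,\E_{h\sim\mu}h(x)$ is $1$-Lipschitz, with $g(c)=0$ and $g(c')=R$.
\end{lemma}

\begin{proof}
The dual of an absolute norm is absolute. So there is a vector $w\ge0$ such that
\[
\sum_aw_a|\phi_a(x_a)-\phi_a(x'_a)|\le\rho(x,x')\qquad\text{for all }x,x',
\]
with equality at $(c,c')$. To each split $\mathbf 1[x_a\ge\theta]$ that separates $c$ from $c'$, give the weight $w_a(\phi_a(\theta)-\phi_a(\theta-1))$. Complement the split if necessary so that it vanishes at $c$. The weights sum to $\rho(c,c')\ge R$, and the splits that separate any $x$ from $x'$ weigh at most $\rho(x,x')$ in total. Normalizing the weights gives $\mu$.
\end{proof}

The second lemma shows that some center can be recognized from few scores. For a finite set $L$ of real functions, write $\rho_L(x,x')=\max_{g\in L}|g(x)-g(x')|$, with $\rho_\emptyset=0$.

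\begin{lemma}\label{lem:isolate}
Let $S$ be a nonempty set of at most $m$ points, and let $\G$ be a finite family of real functions on $S$. Let $u>0$, let $1\le t\le\log_2m$ be an integer, and put $K=m^{1/t}$. There are $c\in S$ and $L\subseteq\G$ with $|L|\le K\ln m$ such that, for all $c'\in S$,
\[
\rho_L(c,c')\le u\quad\Longrightarrow\quad\rho_\G(c,c')\le(2t-1)u .
\]
\end{lemma}

\begin{proof}
We maintain a triple $(c,L,j)$ and the set $V=\{y\in S:\rho_L(c,y)\le ju\}$, which contains $c$. We start from any $c$, with $L=\emptyset$ and $j=t$. While the conclusion fails, we make one of two moves.

(a) Suppose that some $g\in\G$ has $|g(y)-g(c)|>ju$ for at least $|V|/K$ points $y\in V$. We add $g$ to $L$. This multiplies $|V|$ by at most $1-1/K$.

(b) Otherwise, take $c'\in S$ and $g\in\G$ with $\rho_L(c,c')\le u$ and $|g(c')-g(c)|>(2t-1)u$. We move to $(c',L\cup\{g\},j-1)$. By the triangle inequality, each point $y$ of the new set lies in the old set $V$, and satisfies
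\[
|g(y)-g(c)|>(2t-1)u-(j-1)u\ge ju .
\]
As move (a) was unavailable, the new set has fewer than $|V|/K$ points.

A $t$-th move of type (b) would leave a nonempty set with fewer than $m/K^t=1$ points. So it never occurs, and $j\ge1$ throughout. Since $K\ge2$, both moves multiply $|V|$ by at most $1-1/K$. The process therefore ends within $K\ln m$ moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We define a small class that does not depend on $\rho$, show that it approximates $f$, and select from it privately.

\paragraph{The class.} Let $\sigma=\lceil\log_2n\rceil$, $r_s=2^{-s}$ and $q=\lceil32t^2\ln(2n^4)\rceil$. A \emph{vote} is a condition that $h_1(x)+\dots+h_q(x)$ lies in a given interval, where the $h_i$ are splits. A \emph{rule} is a conjunction of at most $m^{1/t}\ln m$ votes, together with a value in $[0,1]\cap2^{-\sigma}\mathbb Z$. A \emph{list} of at most $m$ rules returns the value of the first rule that is satisfied, or $0$ if there is none.

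Given lists $\ell_1,\dots,\ell_\sigma$, put $F_0=0$. Let $F_s(x)$ be the number closest to $\ell_s(x)$ among those within $30tr_s$ of $F_{s-1}(x)$. Let $\F_{m,t}$ be the class of all resulting predictors $F_\sigma$. They take values in $[0,1]$. There are at most $(2dM)^q(q+2)^2$ votes, so
\[
\ln|\F_{m,t}|=O\big(\sigma\cdot m\cdot m^{1/t}\ln m\cdot q\ln(dM)\big)=O(W).
\]

\paragraph{One scale.} Extend $f$ to a $1$-Lipschitz function from $\X$ to $[0,1]$. Fix centers that attain $Q_m(\rho)$, and let $\delta(x)$ be the distance from $x$ to the nearest center. Fix $s$, and put $R=8tr_s$. For each pair of centers at distance at least $R$, place in $\G$ a score given by Lemma~\ref{lem:score}.

Apply Lemma~\ref{lem:isolate} to the centers with $u=4r_s$, remove the center it returns, and repeat. This orders the centers as $c_1,c_2,\dots$ and gives sets $L_i\subseteq\G$. Since $(2t-1)u<R$,
\begin{equation}\label{eq:order}
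j\ge i\ \text{ and }\ \rho_{L_i}(c_i,c_j)\le4r_s\quad\Longrightarrow\quad\rho(c_i,c_j)<8tr_s .
\end{equation}
For each $g\in\G$, draw $q$ independent splits from its distribution, and let $\hat g$ be $R$ times their average. Rule $i$ of the list $\ell_s$ requires $|\hat g(x)-g(c_i)|\le2r_s$ for all $g\in L_i$. Its value is $f(c_i)$, rounded down to a multiple of $2^{-\sigma}$.

Call $x$ \emph{good} if $|\hat g(x)-g(x)|\le r_s$ for every scale $s$ and every score of that scale. For a fixed $x$ and one score, Hoeffding's inequality bounds the failure probability by $2e^{-q/(32t^2)}\le n^{-4}$. There are at most $\sigma m^2\le n^3$ scores. We can therefore fix the draws so that $X$ is good with probability at least $1-1/n$.

Let $x$ be good, and suppose that $\rho(x,c_j)\le r_s$. Then $|\hat g(x)-g(c_j)|\le2r_s$ for all $g\in\G$. So $x$ satisfies rule $j$, and the first rule it satisfies has an index $i\le j$. For this index, $\rho_{L_i}(c_i,c_j)\le4r_s$. By \eqref{eq:order},
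\begin{equation}\label{eq:scale}
|\ell_s(x)-f(x)|\le2^{-\sigma}+8tr_s+r_s\le10tr_s .
\end{equation}

\paragraph{All scales.} Let $x$ be good. Let $s^*$ be the largest $s\in\{1,\dots,\sigma\}$ with $\delta(x)\le r_s$, or $0$ if there is none. We claim that $|F_s(x)-f(x)|\le10tr_s$ for all $s\le s^*$. This holds for $s=0$. If it holds for $s-1$, then \eqref{eq:scale} gives $|\ell_s(x)-F_{s-1}(x)|\le30tr_s$. Hence $F_s(x)=\ell_s(x)$, and the claim holds for $s$.

The later scales move the prediction by at most $30t\sum_{s>s^*}r_s\le30tr_{s^*}$. Also, $r_{s^*}\le2\delta(x)+1/n$. Taking expectations, and allowing for points that are not good,
\[
\err(F_\sigma)\le80tQ_m(\rho)+41t/n .
\]

\paragraph{Selection.} Let $\pi$ choose one of the at most $n^2$ admissible pairs $(m,t)$ uniformly, and then a uniform member of $\F_{m,t}$. Then $\kappa(F_\sigma)=O(W)$, and Lemma~\ref{lem:select} completes the proof.
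\end{proof}

\subsection{Theorem~\ref{thm:lower}: No private learner avoids the overhead}

The clusters will be the vertices of a graph, and the records will come from its edges. To label a record, the learner must know to which endpoint its edge belongs. The covariates reveal a great deal about the other edges, but only through noise. This noise prevents the learner from summarizing many edges in one checksum.

\begin{proof}
We may assume that $d=m$, by setting any further attributes to zero. Put $R=T^2$.

\paragraph{The graph.} We need a bipartite graph on $m$ vertices with $E\ge m^{1+1/T}/16$ edges and no cycle shorter than $T$. If $m^{1/T}<2$, a path will do. Otherwise let $\Delta=\lfloor m^{1/T}\rfloor$, and take an edge-maximal graph with degrees at most $\Delta$ and no cycle shorter than $T$. By maximality, any two vertices of degree below $\Delta$ are within distance $T-2$. There are thus at most $\Delta^{T-1}\le m/2$ such vertices, and the graph has at least $m\Delta/4$ edges. Some bipartite subgraph keeps half of them. We call its sides $0$ and $1$.

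\paragraph{Covariates.} Let $w$ assign an integer $w_e$ to each edge, and let $\bar w_e$ be $w_e-R$ clipped to $[0,R]$. Traversing $e$ has length $T+\bar w_e$ toward side $1$, and length $T+R-\bar w_e$ toward side $0$. For a nonempty vertex set $V$, define $\Phi_w(V)\in\X$, with one coordinate for each vertex $a$, by
\[
\Phi_w(V)_a=\min\{R,\ \text{length of a shortest path from $a$ to $V$}\}.
\]
Put $c_v=\Phi_w(\{v\})$, and identify each edge with its set of endpoints. We use three facts.
\begin{enumerate}
\item[(i)] If $\|w-w'\|_\infty\le1$, then $\|\Phi_w(V)-\Phi_{w'}(V)\|_\infty\le T$. Indeed, a path of length below $R$ has fewer than $T$ edges, and each of their lengths changes by at most $1$.
\item[(ii)] $\Phi_w(e)$ does not depend on $w_e$, because a shortest path to the endpoints of $e$ does not use $e$.
\item[(iii)] If $v\ne v'$, then $\|c_v-c_{v'}\|_\infty\ge R/2$. Otherwise, coordinates $v$ and $v'$ give simple paths from $v$ to $v'$ and from $v'$ to $v$, each of length below $R/2$. Each has fewer than $T/2$ edges. As there is no cycle shorter than $T$, one path is the reverse of the other. Their lengths then sum to at least $R+2T$, a contradiction.
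\end{enumerate}

\paragraph{The problems.} Let $w\in\{0,\dots,3R-1\}^E$. If $w_e<R$, the \emph{head} of $e$ is its endpoint on side $1$. If $w_e\ge2R$, the head is its endpoint on side $0$. Other edges have no head. Traversing an edge toward its head $v$ has length $T$, so $\|\Phi_w(e)-c_v\|_\infty\le T$.

To draw a record from $P_w$, choose a uniform edge $e$ and a fresh uniform $\xi\in\{0,1\}^E$. If $e$ has a head, let $X=\Phi_{w+\xi}(e)$ and let $Y$ be the side of the head. Otherwise let $X=c_{v_0}$ and let $Y$ be the side of $v_0$, for a fixed vertex $v_0$.

By (i), every $X$ is within $2T$ in $\ell_\infty$ of some $c_v$ with $v$ on side $Y$. By (iii), records with different labels are at least $R/2-4T\ge R/4$ apart. So $Y$ is a function of $X$, and $P_w$ is an $(m,8/T)$-problem for $\rho$.

\paragraph{Information.} Draw $w$ uniformly, and let $\hat f$ be the learner's output on a sample from $P_w$. Let $\tilde w=w+\xi$ be the perturbed vector used for the test record. Given $w$, it is independent of $\hat f$. Given $\tilde w$, the coordinates of $w$ are independent. With \eqref{eq:info}, these facts give
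\[
\epsilon n\ge I(w;\hat f)\ge I(w;\hat f\mid\tilde w)\ge\sum_eI(w_e;\hat f\mid\tilde w).
\]
Let $\mathcal Q_{e,j}$ be the law of $(\hat f,\tilde w_{-e})$ given $w_e=j$, where $\tilde w_{-e}$ omits coordinate $e$. Let $\tau_{e,j}$ be the total variation distance between $\mathcal Q_{e,j-1}$ and $\mathcal Q_{e,j}$.

For $1\le j<3R$, the event $\tilde w_e=j$ has probability $1/(3R)$. On this event, $w_e$ is uniform on $\{j-1,j\}$ and independent of $\tilde w_{-e}$. Also, $\xi_e$ is independent of $(w_e,\hat f,\tilde w_{-e})$. Therefore
\[
I(w_e;\hat f\mid\tilde w_{-e},\tilde w_e=j)=I\big(w_e;(\hat f,\tilde w_{-e})\mid\tilde w_e=j\big)
\]
is the Jensen--Shannon divergence between $\mathcal Q_{e,j-1}$ and $\mathcal Q_{e,j}$. By Pinsker's inequality it is at least $\tau_{e,j}^2/2$. Hence $\sum_{e,j}\tau_{e,j}^2\le6R\epsilon n$.

Put $\tau_e=\sum_j\tau_{e,j}$. The assumption on $n$ gives $\epsilon n\le E/(72R^2)$, so by Cauchy--Schwarz,
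\[
\frac1E\sum_e\tau_e\le\sqrt{\frac{18R^2\epsilon n}E}\le\frac12 .
\]

\paragraph{Risk.} By (ii), $\hat f(\Phi_{\tilde w}(e))$ is a function of $(\hat f,\tilde w_{-e})$ with values in $[0,1]$. Let $0\le j<R$. Its expectations under $\mathcal Q_{e,j}$ and $\mathcal Q_{e,j+2R}$ differ by at most $\tau_e$. The correct label is $1$ in the first case and $0$ in the second, so the two expected errors sum to at least $1-\tau_e$.

There are $R$ such pairs of values, and each value has probability $1/(3R)$. The risk, averaged over $w$, is thus at least $\frac1{3E}\sum_e(1-\tau_e)\ge1/6$. Some $w$ attains this bound.

Finally, in any $(m,8/T)$-problem with noiseless binary labels, points in one ball are within $16/T<1$ of each other, and points with different labels are at least $1$ apart. The nearest neighbor rule therefore errs only when the cluster of the test point contains no record. This has probability at most $m/n$.
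\end{proof}

\subsubsection{Corollary~\ref{cor:price}: The trade-off is tight}

\begin{proof}
For the lower bound, apply Thm~\ref{thm:lower} with $T=\lceil8/r\rceil$. For small $r_0$ we have $16<T\le9/r$ and $T^2<M$. For large $m$, we have $m^{r/9}/(1152T^4)\ge m^{r/10}$.

For the upper bound, let $C_0$ be the constant in Thm~\ref{thm:all}, and take $t=\lfloor1/(20C_0r)\rfloor$. This lies between $1$ and $\log_2m$ for small $r_0$ and large $m$, and $1/t=O(r)$. The first term of the risk bound is at most $1/20$. Since $m\le d$, the other two sum to at most $1/20$ for some $n\ge m$ of order $m^{1+1/t}\polylog(dM/\epsilon)/\epsilon$.
\end{proof}

\subsection{Theorem~\ref{thm:oblivious}: Data-independent splits need exponentially many records}

We use the level-one inequality \citep{impagliazzo2014}. If $U$ is uniform on $\{0,1\}^d$ and $\Pr[U\in S]=p>0$, then
\[
\sum_a\big(\E[\mathbf 1_S(U)(2U_a-1)]\big)^2\le2p^2\ln(1/p).
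\]

\begin{proof}
For now, add coordinates modulo $M$. Draw $z\in\X$, an attribute $a$ and a bit $b$, uniformly and independently. A record is $X=z+U+\beta Ge_a$ and $Y=\beta\oplus b$, where $U$ is uniform on $\{0,1\}^d$, $\beta$ is a fair bit, and $e_a$ is the $a$-th unit vector. We bound $\E|\hat f(X)-Y|$ from below. This quantity is affine in $\hat f$, so it suffices to treat one tree. We condition on its partition and its default values.

For a cell $A$, let $p_z(A)=\Pr_U[z+U\in A]$, and write $P_0=p_z(A)$ and $P_1=p_{z+Ge_a}(A)$. If the tree predicts $y_A$ on $A$, its error is
\[
\frac12-\frac{(-1)^b}2\sum_A\big(y_A-\tfrac12\big)(P_1-P_0).
\]
The covariates are independent of $b$, so cells with no record contribute zero on average. A cell contains a record with probability at most $\min\{1,n\max(P_0,P_1)\}$. Let $\psi(p)=\int_0^p\min\{1,ns\}\,ds$. The expected error is at least $1/2-\Gamma$, where
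\[
\Gamma=\frac14\,\E\sum_A|P_1-P_0|\min\{1,n\max(P_0,P_1)\}\le\frac12\,\E\sum_A|\psi(P_1)-\psi(P_0)|.
\]
The inequality holds because the integrand of $\psi$ is nonnegative and concave.

Fix a cell, and put $\chi_a(z)=\E_U[\mathbf 1_A(z+U)(2U_a-1)]$. Then
\[
|\chi_a(z)|\le p_z,\qquad p_z+\chi_a(z)=p_{z+e_a}-\chi_a(z+e_a).
\]
We can therefore pass from $P_0$ to $P_1$ in $2G$ steps. Each step is between $p_{z'}$ and $p_{z'}\pm\chi_a(z')$, where $z'$ is a shift of $z$, and it changes $\psi$ by at most $|\chi_a(z')|\min\{1,2np_{z'}\}$. Each $z'$ is uniform and independent of $a$. Averaging over $a$ with the level-one inequality gives
\[
\Gamma\le G\,\E_z\sum_{A:\,p_z(A)>0}p_z(A)\min\{1,2np_z(A)\}\sqrt{\frac{2\ln(1/p_z(A))}d}\le G\sqrt{\frac{2\ln(2n)}d}.
\]
Here we used $\sum_Ap_z(A)=1$, and the fact that $\min\{1,2np\}\sqrt{\ln(1/p)}$ is largest at $p=1/(2n)$.

Except with probability $(d+G)/M$ over $(z,a)$, no coordinate can wrap around. In that case the two classes lie within $1$ in $\ell_\infty$ of $z$ and $z+Ge_a$, and are at least $G-1$ apart. The distribution is then a $(2,1/(G-1))$-problem with $Y=f(X)$. Since the error is at most $1$, one of these problems has risk at least $1/2-\Gamma-(d+G)/M$.
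\end{proof}

\end{document}
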